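\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\CRPS{{\rm CRPS}}
\def\dist{{\rm dist}}
\def\osc{{\rm osc}\,}
\def\E{{\mathbb E}}
\def\q{{\bf q}}

\title{Online Learning with CRPS and Ensemble Forecasts:\\ One Additional Member Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction with expert advice under the Continuous Ranked Probability Score ($\CRPS$) when all forecasts are ensembles, that is, finite sets of weighted points of an interval $[a,b]$. The rule of V'yugin and Trunov has regret at most $\frac{b-a}{2}\ln N$, but it turns $N$ ensembles of size $m$ into an ensemble of size $Nm$. We determine how far this size can be reduced. A randomized learner attains the same bound in expectation with $m+1$ members, whatever the number of experts. The additional member is necessary: with $m$ members the minimax regret after $T\ge\log_2N$ steps is of order $(b-a)(\ln N+m^{-2}\sqrt{T\ln N})$. Randomization is also necessary: a deterministic learner can guarantee sublinear regret if and only if it may use at least $N(m-1)+1$ members.
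\end{abstract}

\section{Introduction}

In weather, river flow and energy forecasting, a probabilistic forecast is often issued as an ensemble: a finite list of scenarios, called members, together with their weights. A user may have to run an expensive model on every member, so the size of the ensemble matters. The usual measure of quality of such a forecast is the Continuous Ranked Probability Score
$$
\CRPS(F,y)=\int_a^b(F(u)-H(u-y))^2du .
$$
Here $F$ is the distribution function of the forecast, $y\in[a,b]$ is the outcome, and $H$ is the indicator function of $[0,\infty)$.

\citet{VT19} proved that $\CRPS$ is $\frac{2}{b-a}$-mixable. Hence the aggregating algorithm (AA) of \citet{Vov98} competes with $N$ experts with regret at most $\frac{b-a}{2}\ln N$ on every time interval $[1,T]$. They name ensemble forecasting as a field of application. However, both of their rules, AA and the weighted average, produce a distribution function that jumps at every member of every expert. From $N$ ensembles of size $m$ they make one of size up to $Nm$.

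In this paper we ask how small the size $M$ of the learner's ensemble can be. Compressing the aggregated forecast with a fixed accuracy does not settle the question, since the error may be paid at every step.

Our main result is that a randomized learner needs only $M=m+1$. It selects $m+1$ of the experts' members, gives them new weights, and has expected regret at most $\frac{b-a}{2}\ln N$. For $m\ge2$ this constant is optimal even without a limit on the size. For $M\le m$ we find the minimax regret up to absolute constants; it is unbounded in $T$.

The second contribution is a lower bound for deterministic rules. Any such rule with $M\le N(m-1)$ has linear regret, and $M=N(m-1)+1$ suffices for sublinear regret. Thus a deterministic rule with sublinear regret can save at most $N-1$ of the $Nm$ members. We also find how the slope of the linear regret decays with $M/m$.

Mixability of $\CRPS$ has also been studied by \citet{DK19}, \citet{KVB19}, \citet{VT21} and \citet{Dha26}. Weighting of ensemble members is considered by \citet{TMB17} and \citet{AGZ24}. \citet{BZ21} aggregate quantiles, which keeps the size fixed on a common grid of probabilities, but their fast rates need stochastic assumptions. We know of no earlier time-independent regret bound for arbitrary outcomes and ensembles in which the learner's size does not grow with $N$.

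Two results outside $\CRPS$ are close in spirit. In least squares regression with i.i.d.\ data, a mixture of two experts attains the optimal rate of aggregation (\citealt{Aud07}); here such a mixture would have $2m$ members. In online classification, one additional action, abstention, gives time-independent regret (\citealt{NZ20}). Our passage from random to arbitrary outcomes follows the minimax link between the central condition and mixability (\citealt{EGM15}). The main new ingredient is Lemma~\ref{move}: the gain from one more member pays, with the exact constant, for the fluctuations of an expert's loss.

Section~\ref{prel} contains the definitions and two lemmas on approximation by ensembles. The case $M=m+1$ is treated in Section~\ref{main}, the case $M\le m$ in Section~\ref{small}, and deterministic learners in Section~\ref{det}.

\section{Preliminaries}\label{prel}

\subsection{Online learning}

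An ensemble of size $m$ is a distribution function
$$
F(u)=\sum_{j=1}^m v_jH(u-x_j),\qquad x_j\in[a,b],\quad v_j\ge0,\quad \sum_{j=1}^m v_j=1 .
$$
The points $x_j$ are its members, and a point of positive mass is called an atom. Let $\Gamma_m$ be the set of all such functions. Zero weights are allowed, so $\Gamma_m\subset\Gamma_{m+1}$. The game is given by the following protocol.

\smallskip

{\bf Protocol 1}

{\small
\medskip\hrule\hrule\medskip
\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item The experts announce ensembles $F_{i,t}\in\Gamma_m$, $1\le i\le N$.
\item The learner announces a probability distribution $\pi_t$ on $\Gamma_M$.
\item Nature chooses an outcome $y_t\in[a,b]$.
\item An ensemble $G_t$ is drawn from $\pi_t$. The learner loses $\CRPS(G_t,y_t)$, and expert $i$ loses $\CRPS(F_{i,t},y_t)$.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\hrule\medskip
}

Nature and the experts may use all earlier moves and draws. In an application $G_t$ can be published before $y_t$ is observed, provided that it does not influence $y_t$. The learner is deterministic if every $\pi_t$ is concentrated on one ensemble.

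Put $L_T=\sum_{t\le T}\CRPS(G_t,y_t)$ and $L^i_T=\sum_{t\le T}\CRPS(F_{i,t},y_t)$. The regret is $R_T=L_T-\min_iL^i_T$.

\subsection{Aggregating Algorithm (AA)}

For a learning rate $\eta>0$, forecasts $F_1,\dots,F_N$ and a probability vector $\q=(q_1,\dots,q_N)$, the superprediction function is
\begin{equation}\label{super}
g(y)=-\frac1\eta\ln\sum_{i=1}^Nq_ie^{-\eta\CRPS(F_i,y)} .
\end{equation}
Let $g_t$ be this function for the forecasts $F_{i,t}$ and the normalized weights $q_i=w^*_{i,t}$, which are proportional to $e^{-\eta L^i_{t-1}}$.

{\bf Regret analysis.} The sum $\sum_{t\le T}g_t(y_t)$ equals $-\frac1\eta\ln\bigl(\frac1N\sum_ie^{-\eta L^i_T}\bigr)$, which is at most $\min_iL^i_T+\frac{\ln N}{\eta}$. Therefore, if $\E_{G\sim\pi_t}\CRPS(G,y)\le g_t(y)+\varepsilon$ for all $t$ and $y$, then
\begin{equation}\label{regret}
\E R_T\le\frac{\ln N}{\eta}+\varepsilon T .
\end{equation}

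\subsection{$\CRPS$ loss function and best ensembles}

An affine change of variable divides all losses by $b-a$. So in all lemmas and proofs we take $[a,b]=[0,1]$. Distribution functions are right-continuous and may have atoms at the endpoints. Norms and inner products are those of $L^2[0,1]$. With $H_y(u)=H(u-y)$ we have $\CRPS(F,y)=\|F-H_y\|^2$.

Let $Y$ be a random outcome with distribution function $P$. For a forecast $F$ define
$$
Z_F(y)=\CRPS(P,y)-\CRPS(F,y),\qquad \varphi_F(y)=\int_0^y(P(u)-F(u))du .
$$
Expanding the squares and using $\E H_Y=P$, we obtain
\begin{equation}\label{Z}
Z_F(y)=2\varphi_F(y)+{\rm const},\qquad \E Z_F(Y)=-\|F-P\|^2 .
\end{equation}
Thus the expected excess loss of the best ensemble of size $m$ is
$$
D_m(P)=\inf_{G\in\Gamma_m}\|G-P\|^2 .
$$
By a level set we mean a finite subset of $[0,1]$ that contains $0$ and $1$. A distribution function belongs to $\Gamma_m$ if and only if its values lie in a level set with at most $m+1$ points.

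\begin{lemma}\label{levels}
(a) $D_m(P)=\min_A\int_0^1\dist(P(u),A)^2du$, where $A$ ranges over the level sets with at most $m+1$ points. The value $D_m(P)$ is attained by some $G\in\Gamma_m$. If $P$ has finite support, the atoms of $G$ can be taken in this support.

(b) $D_m(P)\le\|\Phi-P\|^2$ for every $\Phi=\sum_{j=1}^mv_jH_{x_j}$ with real, possibly negative, weights that sum to $1$.
\end{lemma}
{\it Proof}. The minimum over $A$ exists by compactness. A function $\Phi$ as in (b), in particular an ensemble, takes at most $m-1$ values other than $0$ and $1$. Its values in $(0,1)$, together with $0$ and $1$, form a level set $A$, and $|\Phi(u)-P(u)|\ge\dist(P(u),A)$ for all $u$.

Conversely, given $A$, round $P(u)$ to the nearest point of $A$, breaking ties upwards. The result is a distribution function in $\Gamma_m$. If $P$ has finite support, it jumps only where $P$ does.~QED

\smallskip

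The next lemma is an instance of the convexity of shortest $k$-link paths under the Monge condition (\citealt{AST94}). We include the proof.

\begin{lemma}\label{convex}
The difference $D_m(P)-D_{m+1}(P)$ does not increase with $m$ and is at most $2/m^3$.
\end{lemma}
{\it Proof}. Put $c(\alpha,\beta)=\int_0^1\min\{(P(u)-\alpha)_+^2,(\beta-P(u))_+^2\}du$. By Lemma~\ref{levels}, $D_m$ is the least cost $\sum_jc(\alpha_{j-1},\alpha_j)$ of a chain $0=\alpha_0\le\dots\le\alpha_m=1$ with $m$ links. For $p\ge p'$ and $r\ge r'$ we have $\min(p,r')+\min(p',r)\le\min(p,r)+\min(p',r')$. Hence
\begin{equation}\label{monge}
c(\alpha,\beta')+c(\alpha',\beta)\le c(\alpha,\beta)+c(\alpha',\beta')\quad\mbox{for }\alpha\le\alpha'\le\beta'\le\beta .
\end{equation}
Take optimal chains $(\alpha_j)$ with $m$ links and $(\beta_j)$ with $m+2$ links. Let $j\ge0$ be the least index with $\beta_{j+2}\le\alpha_{j+1}$; the index $m-1$ has this property. Then $\alpha_j\le\beta_{j+1}$. The chains
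$$
\alpha_0,\dots,\alpha_j,\beta_{j+2},\dots,\beta_{m+2}\qquad\mbox{and}\qquad\beta_0,\dots,\beta_{j+1},\alpha_{j+1},\dots,\alpha_m
$$
have $m+1$ links each, and (\ref{monge}) gives $2D_{m+1}\le D_m+D_{m+2}$.

Equally spaced levels show that $D_k\le1/(4k^2)$. For $k=\lceil m/2\rceil$ we get $\frac m2(D_m-D_{m+1})\le D_k-D_{m+1}\le1/m^2$.~QED

\section{Aggregation of ensemble forecasts}\label{main}

\subsection{Mixability with one additional member}

\begin{theorem}\label{mix}
Let $F_1,\dots,F_N\in\Gamma_m$, let $\q$ be a probability vector, and let $g$ be given by (\ref{super}) with $\eta=\frac{2}{b-a}$. There is a finitely supported distribution $\pi$ on $\Gamma_{m+1}$ such that
\begin{equation}\label{subst}
\E_{G\sim\pi}\CRPS(G,y)\le g(y)\quad\mbox{for all }y\in[a,b].
\end{equation}
The ensembles in the support of $\pi$ use only members of $F_1,\dots,F_N$.
\end{theorem}

The proof uses two lemmas. The first estimates the gain from moving mass out of an atom to a new point. Such a move is known as a pairwise Frank--Wolfe step (see \citealt{LJ15}). Normally its length is limited by the mass of the atom. In our problem Lemma~\ref{levels}(b) removes this limit. We write $\osc\varphi=\max\varphi-\min\varphi$.

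\begin{lemma}\label{move}
Let $F\in\Gamma_m$ and let $P$ be any distribution function.

(a) The function $\varphi_F$ attains its maximum at an atom of $F$.

(b) If $x$ is an atom of $F$ and $z\in[0,1]$, then
$$
(\varphi_F(x)-\varphi_F(z))^2\le|x-z|\,\bigl(\|F-P\|^2-D_{m+1}(P)\bigr).
$$
If $z$ is also an atom of $F$, the same holds with $D_m$ in place of $D_{m+1}$.

In particular,
\begin{equation}\label{key}
(\osc\varphi_F)^2\le\|F-P\|^2-D_{m+1}(P).
\end{equation}
\end{lemma}
{\it Proof}. (a) To the left of the first atom $F=0$, so $\varphi_F$ does not decrease. To the right of the last atom $F=1$, so $\varphi_F$ does not increase. Between consecutive atoms $P-F$ is non-decreasing, so $\varphi_F$ is convex and is largest at an end of the interval.

(b) Let $z\ne x$ and $s=\varphi_F(x)-\varphi_F(z)$. Then $\langle P-F,H_z-H_x\rangle=s$ and $\|H_z-H_x\|^2=|x-z|$. Hence
$$
\|\Phi-P\|^2=\|F-P\|^2-\frac{s^2}{|x-z|},\qquad\mbox{where }\Phi=F+\frac{s}{|x-z|}(H_z-H_x).
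$$
The function $\Phi$ is a combination of at most $m+1$ step functions with real weights that sum to $1$. If $z$ is an atom of $F$, then $m$ step functions suffice. It remains to apply Lemma~\ref{levels}(b).

To get (\ref{key}), take for $x$ the atom from (a) and for $z$ a point of minimum of $\varphi_F$.~QED

\smallskip

The second lemma passes from random outcomes to arbitrary ones.

\begin{lemma}\label{minimax}
Let $\eta>0$ and $\varepsilon\ge0$. Suppose that for all $F\in\Gamma_m$ and all $P$
\begin{equation}\label{moment}
\frac1\eta\ln\E e^{\eta Z_F(Y)}\le\varepsilon-D_M(P).
\end{equation}
Then for any $F_1,\dots,F_N\in\Gamma_m$ and any $\q$ there is a finitely supported distribution $\pi$ on $\Gamma_M$ with $\E_{G\sim\pi}\CRPS(G,y)\le g(y)+\varepsilon$ for all $y$. It uses only members of $F_1,\dots,F_N$.
\end{lemma}
{\it Proof}. Let $X$ be the set of all members of $F_1,\dots,F_N$, and let $\Gamma$ be the compact set of ensembles of size $M$ with members in $X$. We use the following form of the minimax theorem.

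\smallskip

$(*)$ {\it Let $U(G,x)$ be continuous in $G\in\Gamma$ for each $x\in X$. Suppose that for every distribution $P$ on $X$ some $G\in\Gamma$ has $\E U(G,Y)\le0$. Then some finitely supported $\pi$ on $\Gamma$ has $\E_{G\sim\pi}U(G,x)\le0$ for all $x\in X$.}

\smallskip

Indeed, otherwise the compact convex hull of the vectors $(U(G,x))_{x\in X}$ is strictly separated from the non-positive orthant. The separating functional has non-negative coefficients. After normalization it is a distribution $P$ that violates the assumption.

Put $U(G,y)=\CRPS(G,y)-g(y)-\varepsilon$. Given $P$ on $X$, choose $G\in\Gamma$ with $\|G-P\|^2=D_M(P)$ by Lemma~\ref{levels}(a). By (\ref{Z}), Jensen's inequality and (\ref{moment}),
\begin{align*}
\E U(G,Y)&=D_M(P)-\varepsilon+\frac1\eta\E\ln\sum_iq_ie^{\eta Z_{F_i}(Y)}\\
&\le D_M(P)-\varepsilon+\frac1\eta\ln\sum_iq_i\E e^{\eta Z_{F_i}(Y)}\le0 .
\end{align*}
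So $(*)$ gives the required inequality for $y\in X$.

Outside the atoms of an ensemble $F$, the derivative of $\CRPS(F,y)$ in $y$ is $2F(y)-1$. Between consecutive points of $X$ all the losses involved are therefore affine in $y$, and $g$ is concave. So $U(G,\cdot)$ is convex there. To the left of $X$ all these losses have slope $-1$, and to the right they have slope $1$. So $U(G,\cdot)$ is constant on each of these two intervals. Hence the inequality holds for all $y$.~QED

\smallskip

{\it Proof of Theorem~\ref{mix}}. We use the lemma of \citet{Hoe63}: if a random variable $Z$ takes values in an interval of length $l$, then $\ln\E e^{\eta Z}\le\eta\E Z+\eta^2l^2/8$. By (\ref{Z}), for $Z=Z_F(Y)$ we can take $l=2\,\osc\varphi_F$. With $\eta=2$, inequality (\ref{key}) gives
\begin{equation}\label{exact}
\frac12\ln\E e^{2Z_F(Y)}\le-\|F-P\|^2+(\osc\varphi_F)^2\le-D_{m+1}(P).
\end{equation}
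This is (\ref{moment}) with $M=m+1$ and $\varepsilon=0$.~QED

\smallskip

Theorem~\ref{mix} leads to the following strategy for the learner.\footnote{We have no closed formula for $\pi$. It solves a zero-sum game in which nature has at most $Nm$ moves, and the learner's best reply is a one-dimensional clustering problem, solvable by dynamic programming. The method of \citet{FS99} gives (\ref{subst}) up to an additive term $\varepsilon(b-a)$ after $O(\varepsilon^{-2}\ln(Nm))$ best replies.}

\smallskip

{\bf Protocol 2}

{\small
\medskip\hrule\hrule\medskip
\noindent Start with equal weights $w_{1,1}=\dots=w_{N,1}=1$.

\medskip
\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item Read the ensembles $F_{i,t}\in\Gamma_m$ and put $q_i=w_{i,t}/\sum_jw_{j,t}$.
\item Find a distribution $\pi_t$ on $\Gamma_{m+1}$ that satisfies (\ref{subst}), and announce it.
\item Read $y_t$ and put $w_{i,t+1}=w_{i,t}e^{-\frac{2}{b-a}\CRPS(F_{i,t},y_t)}$.
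\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\hrule\medskip
}

\begin{theorem}\label{expected}
The strategy of Protocol 2 issues ensembles of size $m+1$, and for all $T$
$$
\E R_T\le\frac{b-a}{2}\ln N .
$$
For any $m\ge2$, no factor smaller than $\frac{b-a}{2}$ is attainable for all $N$ and $T$, even by a learner whose forecasts are unrestricted.
\end{theorem}
{\it Proof}. The bound follows from Theorem~\ref{mix} and (\ref{regret}).

For the second claim we use a known result on the loss $(f-\omega)^2$ with $f\in[0,1]$ and $\omega\in\{0,1\}$. For every $c<\frac12$ there are $N$ and $T$ such that every deterministic strategy has regret above $c\ln N$ on some input (\citealt{Vov98}, \citealt{HKW98}). Represent $f$ by the ensemble $fH_0+(1-f)H_1$, and $\omega$ by the outcome $y=1-\omega$. Then $\CRPS$ equals $(f-\omega)^2$. By Jensen's inequality, on a fixed input the expected loss of any learner is at least that of the deterministic forecast $f_t=\E\int_0^1G_t(u)du$.~QED

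\smallskip

The analysis of experts with confidence levels $p_{i,t}$ in \citet{VT19} uses only the mixability inequality. So their bound $\sum_tp_{i,t}(h_t-\CRPS(F_{i,t},y_t))\le\frac{b-a}{2}\ln N$ is also attainable with $m+1$ members, where now $h_t=\E_{G\sim\pi_t}\CRPS(G,y_t)$.

\subsection{Regret with high probability}

One might expect the random draws to add fluctuations of order $\sqrt T$ to the regret. A different choice of $\pi_t$ prevents this.

\begin{theorem}\label{hp}
There is a strategy with $M=m+1$ such that, for every $0<\delta<1$, with probability at least $1-\delta$
$$
R_T\le2(b-a)\ln\frac N\delta\quad\mbox{for all }T\mbox{ simultaneously}.
$$
\end{theorem}
{\it Proof}. Let $\eta=\frac12$, and let $X$ and $\Gamma$ be as in Lemma~\ref{minimax} with $M=m+1$. Given $P$ on $X$, choose $G\in\Gamma$ with $\|G-P\|^2=D_{m+1}(P)$. For $F\in\Gamma_m$ put $\Delta=\|F-P\|^2-D_{m+1}(P)$. By (\ref{key}), $(\osc\varphi_F)^2\le\Delta$. By (\ref{key}) applied to $G$, and by Lemma~\ref{convex},
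$$
(\osc\varphi_G)^2\le D_{m+1}(P)-D_{m+2}(P)\le D_m(P)-D_{m+1}(P)\le\Delta .
$$
So $\CRPS(G,Y)-\CRPS(F,Y)=Z_F(Y)-Z_G(Y)$ has mean $-\Delta$ and takes values in an interval of length $4\sqrt\Delta$. Hoeffding's lemma gives
$$
\E e^{\eta(\CRPS(G,Y)-\CRPS(F,Y))}\le e^{-\eta\Delta+2\eta^2\Delta}=1 .
$$
Therefore $(*)$ applies to
$$
U(G,y)=\sum_iq_ie^{\eta(\CRPS(G,y)-\CRPS(F_i,y))}-1 .
$$
This function of $y$ is again convex between consecutive points of $X$ and constant on the two outer intervals. We obtain $\pi$ with $\E_{G\sim\pi}U(G,y)\le0$ for all $y$.

At step $t$ use this $\pi$ for $q_i=w^*_{i,t}$. Then $S_T=\frac1N\sum_ie^{\eta(L_T-L^i_T)}$ is a non-negative supermartingale with $S_0=1$. By Ville's maximal inequality, $\sup_TS_T\le1/\delta$ with probability at least $1-\delta$. Finally, $e^{\eta R_T}\le NS_T$.~QED

\section{Aggregation without additional members}\label{small}

Let $V_T$ be the minimax value of $\E R_T$ in Protocol 1 when the horizon $T$ is known. The next theorem shows that $m+1$ is the least size that permits a time-independent bound.

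\begin{theorem}\label{rates}
Let $1\le M\le m$, $N\ge2$ and $T\ge\log_2N$. Up to absolute constant factors, $V_T$ equals
\begin{equation}\label{rate}
(b-a)\left(\ln N+\frac{\sqrt{T\ln N}}{M^2}+\Bigl(\frac1{M^2}-\frac1{m^2}\Bigr)T\right).
\end{equation}
\end{theorem}

For $M=m$, inequality (\ref{key}) and Lemma~\ref{convex} would give only the factor $m^{-3/2}$. To get $m^{-2}$ we bound a second moment in place of the range.

\begin{lemma}\label{second}
Let $F\in\Gamma_m$, $\psi(y)=\max\varphi_F-\varphi_F(y)$ and $\Delta_0=\|F-P\|^2-D_m(P)$. Then $\E\psi(Y)^2\le2\Delta_0+91m^{-4}$.
\end{lemma}
{\it Proof}. Put $\Delta=\|F-P\|^2-D_{m+1}(P)$. By Lemma~\ref{convex}, $\Delta\le\Delta_0+2m^{-3}$. If $\Delta_0\ge2m^{-3}$, then (\ref{key}) gives $\psi^2\le\Delta\le2\Delta_0$. So we may assume that $\Delta\le4m^{-3}$.

Write $Y=\min\{u:P(u)\ge V\}$ with $V$ uniform on $(0,1)$, and let $\alpha=F(Y)$. If $V>\alpha$, let $x$ be the first atom of $F$ to the right of $Y$. On $[Y,x)$ we then have $F=\alpha$ and $P\ge V$. If $V\le\alpha$, let $x$ be the last atom of $F$ that does not exceed $Y$. On $[x,Y)$ we then have $F=\alpha$ and $P<V$. In both cases $s=\varphi_F(x)-\varphi_F(Y)$ satisfies
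$$
s\ge|V-\alpha|\,|x-Y|\qquad\mbox{and}\qquad s^2\le\Delta|x-Y|,
$$
where the second inequality is Lemma~\ref{move}(b). Let $l_\alpha$ be the length of the interval $\{u:F(u)=\alpha\}$. The two inequalities give $s^2\le\min\{\Delta l_\alpha,\Delta^2/(V-\alpha)^2\}$. Summing over the at most $m+1$ values $\alpha$ of $F$, we get
$$
\E s^2\le\sum_\alpha\int_{-\infty}^{\infty}\min\Bigl\{\Delta l_\alpha,\frac{\Delta^2}{r^2}\Bigr\}dr=4\Delta^{3/2}\sum_\alpha\sqrt{l_\alpha}\le4\Delta^{3/2}\sqrt{m+1}\le\frac{32\sqrt2}{m^4}.
$$
Both $x$ and a point of maximum of $\varphi_F$ are atoms of $F$. So $\psi(x)^2\le\Delta_0$ by Lemma~\ref{move}. It remains to use $\psi(Y)^2=(\psi(x)+s)^2\le2\psi(x)^2+2s^2$.~QED

\smallskip

{\it Proof of Theorem~\ref{rates}}. We will use the inequality $j^{-3}\le\frac43(j^{-2}-(j+1)^{-2})$ for $j\ge1$. For $M<m$ it gives $M^{-4}\le\frac43(M^{-2}-m^{-2})$. Since $M^{-2}\sqrt{T\ln N}\le\frac12(\ln N+M^{-4}T)$, the middle term of (\ref{rate}) matters only for $M=m$.

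{\bf Upper bound for $M<m$.} By Lemma~\ref{convex},
$$
D_M(P)-D_{m+1}(P)\le\sum_{j=M}^m\frac2{j^3}\le\sum_{j=M}^{m-1}\frac4{j^3}\le6(M^{-2}-m^{-2}).
$$
By (\ref{exact}), condition (\ref{moment}) holds with $\eta=2$ and with $\varepsilon$ equal to the right-hand side. Now apply Lemma~\ref{minimax} and (\ref{regret}).

{\bf Upper bound for $M=m$.} For a random variable $W\ge0$, the inequality $e^{-W}\le1-W+W^2/2$ gives $\ln\E e^{-(W-\E W)}\le\E W^2/2$. Take $W=2\eta\psi(Y)$. By (\ref{Z}) and Lemma~\ref{second}, for $\eta\le\frac14$
$$
\frac1\eta\ln\E e^{\eta Z_F(Y)}\le-D_m(P)-\Delta_0+2\eta\bigl(2\Delta_0+91m^{-4}\bigr)\le182\eta m^{-4}-D_m(P).
$$
Choose $\eta=\min\{\frac14,m^2\sqrt{\ln N/(182T)}\}$. Lemma~\ref{minimax} and (\ref{regret}) give
$$
V_T\le4\ln N+27m^{-2}\sqrt{T\ln N}.
$$

It remains to bound $V_T$ from below by each term separately. Put $d=\lfloor\log_2N\rfloor$. In each construction the superfluous experts copy the first one.

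{\bf The first term.} Let the first $d$ outcomes be independent and uniform on $\{0,1\}$. Let $2^d$ experts issue all possible sequences of the forecasts $H_0$ and $H_1$. Afterwards all outcomes are $0$ and all experts issue $H_0$. One expert has zero loss, and the learner's expected loss is at least $d/4$.

{\bf The third term.} Let $P_n$ be the uniform distribution on $\{0,\frac1n,\dots,1\}$. Its distribution function equals $\frac j{n+1}$ on the interval $I_j=[\frac{j-1}n,\frac jn)$, $1\le j\le n$. Put $\kappa=\frac1{2n(n+1)^2}$. We claim that
\begin{equation}\label{stair}
D_M(P_n)\ge(n+1-M)\kappa .
\end{equation}
Round the $n$ values to an optimal level set. A value rounded to $0$ or $1$ costs at least $\kappa$. A group of $k$ consecutive values rounded to the same interior level costs at least $2\kappa\cdot k(k^2-1)/12\ge(k-1)\kappa$. There are at most $M-1$ such groups, which proves (\ref{stair}).

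For $M<m$ take $n+1=\min\{m,2M\}$. Let all experts issue $P_n$, and draw the outcomes independently from $P_n$. By (\ref{Z}) and (\ref{stair}),
$$
V_T\ge\frac{\min\{m-M,M\}}{16M^3}\,T\ge\frac1{32}(M^{-2}-m^{-2})T .
$$

{\bf The second term for $M=m$.} We construct $P$ and two ensembles $F',F''\in\Gamma_m$ that both attain $D_m(P)$. The difference $\xi=\CRPS(F',Y)-\CRPS(F'',Y)$ will be symmetric with values in $\{0,\pm\theta\}$, where $\theta\ge1/(4m^2)$, and non-zero with probability at least $\frac12$.

For $m=1$ take $P=P_1$, $F'=H_0$ and $F''=H_1$. Here $\theta=1$.

For $m=2$ take
$$
P=\tfrac14H_0+\tfrac12H_{1/2}+\tfrac14H_1,\qquad F'=\tfrac34H_{1/2}+\tfrac14H_1,\qquad F''=\tfrac14H_0+\tfrac34H_{1/2}.
$$
Rounding one of the values $\frac14,\frac34$ to $0$ or $1$ costs at least $\frac1{32}$, and rounding both to the same level costs at least $\frac1{16}$. So $F'$ and $F''$, which cost $\frac1{32}$, are optimal. At the points $0,\frac12,1$ the variable $\xi$ equals $\frac14,0,-\frac14$.

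For $m\ge3$ take $P=P_n$ with $n=2m-3$. To get $F'$, replace $P$ by its mean value on each of $I_1\cup I_2,\dots,I_{n-2}\cup I_{n-1}$. To get $F''$, do the same on $I_2\cup I_3,\dots,I_{n-1}\cup I_n$. Both functions have $m-1$ values in $(0,1)$ and cost $(m-2)\kappa$. By (\ref{stair}) they are optimal. Put $\theta=\frac1{n(n+1)}$. For $0<j<n$ we have $\varphi_{F'}(j/n)=-\theta/2$ if $j$ is odd, and $\varphi_{F''}(j/n)=-\theta/2$ if $j$ is even. All other values of these functions on the support of $P$ are zero. By (\ref{Z}), $\xi$ takes each of the values $\pm\theta$ with probability $\frac{m-2}{2m-2}\ge\frac14$ and is zero otherwise.

Now draw the outcomes independently from $P$, and form $d$ blocks of $\tau=\lfloor T/d\rfloor$ steps. Let $2^d$ experts realize all ways of assigning $F'$ or $F''$ to each block. On the remaining steps all experts issue $F'$. At each step the learner's expected loss is at least the common expected loss of $F'$ and $F''$. Hence $\E R_T\ge\frac d2\E|S|$, where $S$ is a sum of $\tau$ independent copies of $\xi$.

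Put $v=\E S^2/\theta^2$, so that $v\ge\tau/2\ge\frac12$. Then $\E S^4\le\theta^4(v+3v^2)\le5\theta^4v^2$. By H\"older's inequality, $\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge\theta\sqrt{\tau/10}$. Since $\tau\ge T/(2d)$, we obtain $V_T\ge\frac1{8m^2}\sqrt{dT/20}$.~QED

\section{Deterministic aggregation}\label{det}

\subsection{The exact threshold}

\begin{theorem}\label{threshold}
If $M\ge N(m-1)+1$, then for each $T$ a deterministic learner can guarantee $R_T\le(b-a)\sqrt{(T/2)\ln N}$.

If $M\le N(m-1)$, there are ensembles $F_1,\dots,F_N\in\Gamma_m$ with the following property. When expert $i$ issues $F_i$ at every step, nature can force any deterministic learner to have
$$
R_T\ge(b-a)(5Nm^2)^{-4Nm}\,T\quad\mbox{for all }T .
$$
\end{theorem}

The upper bound rests on the known convexity of $\CRPS$ in the ordered members of an ensemble with fixed weights (cf.\ \citealt{Bro12}).

\begin{lemma}\label{average}
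Let $A$ be a level set, and let $G$ be a random distribution function with values in $A$. There is a non-random distribution function $\tilde G$ with values in $A$ such that $\CRPS(\tilde G,y)\le\E\,\CRPS(G,y)$ for all $y$.
\end{lemma}
{\it Proof}. Let $A=\{\alpha_0<\dots<\alpha_M\}$ and $v_j=\alpha_j-\alpha_{j-1}$. Then $G=\sum_jv_jH_{x_j}$, where $x_j=\min\{u:G(u)\ge\alpha_j\}$ and $x_1\le\dots\le x_M$. From $\|H_x-H_z\|^2=|x-z|$ we get
$$
\CRPS(G,y)=\sum_jv_j|x_j-y|-\sum_{j<k}v_jv_k(x_k-x_j).
$$
This expression is convex in $(x_1,\dots,x_M)$. So we can take $\tilde G=\sum_jv_jH_{\E x_j}$.~QED

\smallskip

For the lower bound, the experts warn of rare events whose probabilities have very different orders of magnitude. A small ensemble has to miss one of these orders, and nature can see which one. The parameter $r$ in the next lemma will be needed in Section~\ref{horizon}.

\begin{lemma}\label{hard}
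Let $N,\mu,r$ be positive integers, $n=N\mu$ and $K=5N\mu^2$. Suppose that $\lfloor(M-1)/n\rfloor\le r/2$. There are $F_1,\dots,F_N\in\Gamma_{r(\mu+1)}$ such that for every $G\in\Gamma_M$ some outcome $y$ satisfies
$$
\CRPS(G,y)\ge\frac1N\sum_{i=1}^N\CRPS(F_i,y)+r^{-2}K^{-4n}.
$$
\end{lemma}
{\it Proof}. Put $\gamma=K^{-4n}$. For $1\le j\le n$ put $\epsilon_j=K^{2(j-n-1)}$ and $l_j=K^{-4(j-1)}$. Then $\epsilon_j^2l_j=\gamma$, and the $n$ windows $(\epsilon_j/K,K\epsilon_j)$ are disjoint subintervals of $(0,1)$. Split $\{1,\dots,n\}$ into sets $J_1,\dots,J_N$ of size $\mu$, and define
$$
f_i=\sum_{j\in J_i}\epsilon_jH_{1-l_j}.
$$
We have $0\le f_i<1$ and, by the triangle inequality, $\|f_i\|^2\le\mu^2\gamma$.

Let $f^0,\dots,f^{r-1}$ be non-decreasing step functions from $[0,1)$ to $[0,1)$. Their concatenation is the distribution function equal to $(\nu+f^\nu(ru-\nu))/r$ on the block $\nu/r\le u<(\nu+1)/r$, for $0\le\nu<r$. Let $F_i$ be the concatenation of $r$ copies of $f_i$. Each block contributes $\mu$ atoms and one more at its right end, so $F_i\in\Gamma_{r(\mu+1)}$.

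Given $G\in\Gamma_M$, put $h^\nu(u)=rG((\nu+u)/r)-\nu$ for $0\le u<1$. Call block $\nu$ exposed if $h^\nu$ takes no value in at least one window. A block that is not exposed accounts for $n$ different values of $G$ in $(\nu/r,(\nu+1)/r)$. Since $G$ has at most $M-1$ values in $(0,1)$, at least $r/2$ blocks are exposed.

For an exposed block choose a missed window $j$ and put $p^\nu=\frac12K\epsilon_jH_{1-l_j}$. For the other blocks put $p^\nu=0$. Let $P$ be the concatenation of the functions $p^\nu$. By (\ref{Z}),
$$
\E\Bigl[\CRPS(G,Y)-\frac1N\sum_i\CRPS(F_i,Y)\Bigr]=\|G-P\|^2-\frac1N\sum_i\|F_i-P\|^2=\frac1{r^3}\sum_\nu B_\nu,
$$
where
$$
B_\nu=\bigl(\|h^\nu\|^2-2\langle h^\nu,p^\nu\rangle\bigr)-\frac1N\sum_i\|f_i\|^2+\frac2N\sum_i\langle f_i,p^\nu\rangle .
$$
If the block is not exposed, then $B_\nu\ge-\mu^2\gamma$.

If it is exposed, every value $h$ of $h^\nu$ is at most $\epsilon_j/K$ or at least $K\epsilon_j$. In both cases $h(h-K\epsilon_j)\ge-\epsilon_j^2$. So the first bracket in $B_\nu$ is at least $-\epsilon_j^2l_j=-\gamma$. All products $\langle f_i,p^\nu\rangle$ are non-negative, and $2\langle f_i,p^\nu\rangle\ge K\gamma$ for the expert $i$ with $j\in J_i$. Hence $B_\nu\ge(-1-\mu^2+5\mu^2)\gamma\ge3\mu^2\gamma$.

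Therefore $\sum_\nu B_\nu\ge r\gamma$, and some atom $y$ of $P$ satisfies the claim.~QED

\smallskip

{\it Proof of Theorem~\ref{threshold}}. At each step, the values of all the experts' forecasts lie in one level set with at most $N(m-1)+2$ points. Apply Lemma~\ref{average} to the forecast of an expert drawn with probabilities $w^*_{i,t}$. We get an ensemble of size $N(m-1)+1$ whose loss is at most $\sum_iw^*_{i,t}\CRPS(F_{i,t},y)$. By Hoeffding's lemma this is at most $g_t(y)+\eta/8$. The upper bound follows from (\ref{regret}) with $\eta=\sqrt{8\ln N/T}$; for $N=1$ it is trivial.

For the lower bound use Lemma~\ref{hard} with $r=1$ and $\mu=m-1$. At each step nature answers $G_t$ with the outcome given by the lemma. The loss of the best expert does not exceed the average loss of the experts.~QED

\subsection{Finite horizon}\label{horizon}

The slope in Theorem~\ref{threshold} is very small. This cannot be avoided: for fixed $m$ and many experts, the best slope at size $km$ is $k^{-\Theta(k)}$.

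\begin{theorem}\label{slope}
Let $k\ge5$ be an integer. If $M\ge4km$, a deterministic learner can guarantee
$$
R_T\le(b-a)\bigl(8\ln N+(4/k)^kT\bigr)\quad\mbox{for all }T .
$$
If $M\le km$, $m\ge2$ and $N\ge6k$, any deterministic learner can be forced to have $R_T\ge(b-a)m^{-2}(30k)^{-24k}T$ for all $T$.
\end{theorem}
{\it Proof}. For the lower bound apply Lemma~\ref{hard} with $6k$ experts, $\mu=1$ and $r=\lfloor m/2\rfloor$. The other experts copy the first one. The condition of the lemma holds because $M/(6k)\le m/6\le r/2$.

For the upper bound take $\eta=\frac18$ and consider one step. Put
$$
\bar F=\sum_iq_iF_i,\qquad\sigma^2=\sum_iq_i\|F_i-\bar F\|^2 .
$$
The numbers $z_i=\CRPS(\bar F,y)-\CRPS(F_i,y)$ satisfy $\sum_iq_iz_i=-\sigma^2$ and $|z_i|\le2\|F_i-\bar F\|$. Since $e^x\le1+x+x^2$ for $x\le1$, we have $\ln\sum_iq_ie^{\eta z_i}\le-\eta\sigma^2+4\eta^2\sigma^2$. That is,
\begin{equation}\label{reserve}
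\CRPS(\bar F,y)+\sigma^2/2\le g(y)\quad\mbox{for all }y .
\end{equation}

Let $A$ be a level set. For $x$ between neighbouring levels $\alpha<\beta$ put $W_A(x)=(x-\alpha)(\beta-x)$. Draw one number $V$ uniformly from $(0,1)$. Round each value $x=\bar F(u)$ up to $\beta$ if $x\ge\alpha+V(\beta-\alpha)$, and down to $\alpha$ otherwise.\footnote{Unbiased rounding of this kind is the basis of dual quantization (\citealt{PW12}).} The result is a random distribution function with mean $\bar F(u)$ and variance $W_A(\bar F(u))$ at each $u$. By Lemma~\ref{average} there is a non-random $G$ with values in $A$ such that
\begin{equation}\label{round}
\CRPS(G,y)\le\CRPS(\bar F,y)+\int_0^1W_A(\bar F(u))du\quad\mbox{for all }y .
\end{equation}

It remains to choose $A$. We use Maurey's sampling argument (see \citealt{Pis81}). The average of $j$ forecasts drawn independently according to $\q$ lies in $\Gamma_{jm}$, and its mean squared distance from $\bar F$ is $\sigma^2/j$. So $D_{jm}(\bar F)\le\sigma^2/j$. Let $A_1$ and $A_k$ be optimal level sets for $D_m(\bar F)$ and $D_{km}(\bar F)$. Put $\rho=\sqrt k/2>1$. Let $A$ consist of $A_1$, $A_k$ and all points $\alpha\pm\rho^{-j}\in[0,1]$ with $\alpha\in A_1$ and $1\le j\le k$. It has fewer than $m+km+2km\le4km$ points in $(0,1)$, so $G\in\Gamma_M$.

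Every $x\in[0,1]$ lies between two points of $A$ that are at most $\max\{\rho\,\dist(x,A_1),\rho^{-k}\}$ apart. Also, $W_A(x)$ is at most this distance times $\dist(x,A)$. Hence
$$
W_A(x)\le\rho\,\dist(x,A_1)\,\dist(x,A_k)+\rho^{-2k}.
$$
By the Cauchy--Schwarz inequality, the integral in (\ref{round}) is at most $\rho\sigma^2/\sqrt k+\rho^{-2k}=\sigma^2/2+(4/k)^k$. Combining this with (\ref{reserve}) and (\ref{regret}) completes the proof.~QED

\smallskip

Thus $O(m\ln T/\ln\ln T)$ members give a deterministic learner regret $O((b-a)\ln N)$ up to a known horizon $T$. By the lower bound, this order of size is necessary as $T\to\infty$ when, for example, $N\ge\ln T$, $m\ge2$, and both $m$ and $\ln N$ are at most $T^{1/4}$.

{\bf Equal weights.} The lower bounds of this section need unequal weights. Suppose that every expert gives weight $1/m$ to each member. Let $A'$ and $A$ consist of the multiples of $1/m$ and of $1/(2m)$ in $[0,1]$. Then $W_A\le\frac12W_{A'}$. Moreover, $W_{A'}(\bar F(u))\le\sum_iq_i(F_i(u)-\bar F(u))^2$, because no $F_i(u)$ lies strictly between neighbouring points of $A'$. By (\ref{reserve}) and (\ref{round}), a deterministic learner with $2m$ equally weighted members has regret at most $8(b-a)\ln N$.

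\section{Conclusion}

We have determined how far the forecasts of \citet{VT19} can be compressed when the experts issue ensembles of size $m$. With randomization, their bound $\frac{b-a}{2}\ln N$ holds in expectation at size $m+1$, and no time-independent bound holds at size $m$. Without randomization, even sublinear regret requires size $N(m-1)+1$.

Some questions remain open. We do not know whether the constant in Theorem~\ref{hp} is optimal. We have not determined for which sizes between $N(m-1)+1$ and $Nm$ a deterministic learner has bounded regret. Finally, Lemmas~\ref{levels} and~\ref{move} use the order of the real line, and we do not know whether one additional member suffices for multivariate ensembles under the energy score.

\end{document}
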